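# A Short Proof of the Generalization Bound for Decomposable Contrastive Learning

Claude

*Autonomous unpublished manuscript*

Chen et al. [1, Theorem 3] bound the excess risk of decomposable contrastive learning by the Rademacher complexity of the feature class. This note proves their bound directly on the original sample, using only the textbook contraction, symmetrization and bounded-difference inequalities. The constants are no larger than theirs, and their additive term in the failure probability disappears.

## A Related Work

**Bounds through Independent Tuples** Standard Rademacher analyses of contrastive learning assume independent tuples of anchors, positives and negatives [2, 3]. When all pairs come from one dataset, HaoChen et al. [4, Theorem 4.1] create such tuples with a random permutation. They prove a bound for the tuples and then transfer it back to the dataset. Chen et al. [1] follow this route, adding a Gamma variable to each tuple and a complexity lemma for the resulting loss. *The proof below keeps the polarization identity used in [1, 4], but needs no permutation, no tuple loss and no transfer between two levels of randomness.*

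**Bounds for Nested Expectations** Separating the sampling errors of an outer and an inner expectation is a known idea in conditional stochastic optimization [5]. Li et al. [6] apply it to contrastive learning with ReLU networks and negatives sampled independently of the anchors. Wang et al. [7] treat neural networks with partition functions estimated from the training set. Bounded differences have also been used to handle dependence in the SimCLR loss [8]. *Here these ideas suffice for an arbitrary bounded feature class, because the negatives of any one anchor are already an i.i.d. sample independent of that anchor.*

## B The Loss and the Theorem

Let $\bar x_1,\dots,\bar x_n$, with $n\ge2$, be i.i.d. from $\mathcal P$. Let $\mathcal A(\cdot|\bar x)$ be the augmentation distribution on $\mathcal X$, and write $\mathcal A_j=\mathcal A(\cdot|\bar x_j)$. Let $\mathcal F$ be a class of maps $f:\mathcal X\to\mathbb R^k$ with $\|f(x)\|_\infty\le\kappa$. As usual, all suprema are assumed measurable.

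For a family $h=(h_f)_{f\in\mathcal F}$ of real functions on a common domain, and independent uniform signs $\sigma_j$, put
$$
R_m(h)=\sup_{w_1,\dots,w_m}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{j=1}^m\sigma_jh_f(w_j).
$$
The complexity used in [1] is $\widehat{\mathcal R}_m(\mathcal F)=\max_{i\le k}R_m\big((f_i)_{f\in\mathcal F}\big)$.

Fix a temperature $\beta>0$ and set
$$
s_f(x,y)=f(x)^\top f(y)/\beta,\qquad b=\sup_{f,x}\|f(x)\|_2^2/\beta\le k\kappa^2/\beta ,
$$
so that $|s_f|\le b$. The negative scores are
$$
K_f(x,\bar x)=\mathbb E_{y\sim\mathcal A(\cdot|\bar x)}e^{s_f(x,y)},\qquad
Z_f(x)=\mathbb E_{\bar x\sim\mathcal P}K_f(x,\bar x),\qquad
\widehat Z_{f,j}(x)=\frac1{n-1}\sum_{l\ne j}K_f(x,\bar x_l).
$$
All three lie in $I=[e^{-b},e^b]$. Given $\varphi:\mathcal X\times I\to\mathbb R$, define the empirical and population losses
$$
\widehat{\mathcal L}(f)=\frac1n\sum_{j=1}^n\mathbb E_{x,x^+\sim\mathcal A_j}\big[\varphi(x,\widehat Z_{f,j}(x))-s_f(x,x^+)\big],
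$$
$$
\mathcal L(f)=\mathbb E_{\bar x\sim\mathcal P}\,\ell_f(\bar x),\qquad
\ell_f(\bar x)=\mathbb E_{x,x^+\sim\mathcal A(\cdot|\bar x)}\big[\varphi(x,Z_f(x))-s_f(x,x^+)\big],
$$
where $x,x^+$ are independent augmentations.

**The Auxiliary Variables** In [1], a negative score $z$ enters the loss as $uz$, where $u\sim\mathsf{Gamma}(1,z)$ has mean $1/z$. That paper moves between several treatments of $u$. The function $\varphi$ lets one proof cover each of them.

| | Treatment of $u$ | $\varphi(x,z)$ | $M$ |
|---|---|---|---|
| (i) | Averaged under the same $f$, as in [1, Appendix D] | $1$ | $0$ |
| (ii) | Held at fixed weights $0\le u(x)\le e^b$, such as the means $1/Z_g(x)$ for a fixed $g\in\mathcal F$ | $u(x)z$ | $e^{2b}$ |
| (iii) | Integrated out of the likelihood by $\int_0^\infty e^{-uz}\,du=1/z$, as in [1, Eq. (5)] | $\log z$ | $e^{2b}$ |

In (i) and (ii), $\mathcal L=\mathbb E\widehat{\mathcal L}$, which is the identity used in [1, Appendix D]. In (iii), $\mathcal L$ is the contrastive loss with infinitely many negatives. Each row satisfies
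$$
\varphi\text{ takes values in an interval of length }M,\qquad \varphi(x,\cdot)\text{ is }Me^{-b}\text{-Lipschitz on }I. \tag{1}
$$

**Theorem 1.** *Assume (1) and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $f,g\in\mathcal F$ satisfy*
$$
\mathcal L(f)-\mathcal L(g)\le\widehat{\mathcal L}(f)-\widehat{\mathcal L}(g)+\varepsilon,
$$
*where*
$$
\varepsilon=\frac{16(1+3M)k\kappa}{\beta}\,\widehat{\mathcal R}_{n-1}(\mathcal F)+4(b+M)\sqrt{\frac{\log(2/\delta)}n}.
$$
*In particular, suppose that $M\le e^{2/\beta}$, and let $\hat f$ and $f^*$ minimize $\widehat{\mathcal L}$ and $\mathcal L$ over $\mathcal F$. On the same event,*
$$
\mathcal L(\hat f)\le\mathcal L(f^*)+c_1\widehat{\mathcal R}_{\lfloor n/2\rfloor}(\mathcal F)+c_2\sqrt{\frac{\log(2/\delta)}n}, \tag{2}
$$
*with $c_1=32k\kappa e^{4/\beta}$ and $c_2=8k\kappa^2/\beta+4e^{2/\beta}$.*

Theorem 3 of [1], in the explicit form given at the end of its Appendix D.1, is (2) with an extra $c_2\delta/4$ on the right.

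The condition $M\le e^{2/\beta}$ is automatic in (i). In (ii) and (iii) it follows from the normalization $|f(x)^\top f(y)|\le1$. The proof in [1] also uses this normalization, when it bounds exponentiated similarities by $e^{1/\beta}$.

## C Generalization

The proof cites three standard inequalities. All function families below are uniformly bounded.

- **Contraction** [9, Lemma 26.9]. If each $\psi(w,\cdot)$ is $\lambda$-Lipschitz on an interval containing the values of $h$, then the family $w\mapsto\psi(w,h_f(w))$ has complexity at most $\lambda R_m(h)$.
- **Symmetrization** [9, Lemma 26.2]. For i.i.d. $w_1,\dots,w_m$, the deviation $D_h(f)=\mathbb Eh_f(w_1)-\frac1m\sum_jh_f(w_j)$ satisfies $\mathbb E\sup_fD_h(f)\le2R_m(h)$.
- **Bounded differences** [10]. Suppose a function $\Phi$ of $n$ independent variables changes by at most $c$ when any one variable is replaced. Then $\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

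Three further rules follow directly from the definition of $R_m$.

- **Sums.** $R_m(h\pm h')\le R_m(h)+R_m(h')$. Split the supremum and use the symmetry of the signs.
- **Averaging.** If $h'_f(v)=\mathbb E_{w\sim Q_v}h_f(w)$, where $Q_v$ does not depend on $f$, then $R_m(h')\le R_m(h)$. Draw $w_j\sim Q_{v_j}$ and use $\sup\mathbb E\le\mathbb E\sup$.
- **Monotonicity.** $R_{m+1}(h)\le R_m(h)$. Write a mean of $m+1$ terms as the average of its leave-one-out means and use the same inequality.

**Lemma 2.** *Let $\rho=4k\kappa\widehat{\mathcal R}_{n-1}(\mathcal F)/\beta$. Then $R_n(\ell)\le(1+M)\rho$, and $R_{n-1}(K(x,\cdot))\le e^b\rho$ for every $x$.*

*Proof.* By monotonicity, it suffices to bound all complexities at sample size $n-1$. Write
$$
\beta s_f(x,y)=\sum_{i=1}^k\left[\frac{(f_i(x)+f_i(y))^2}{4}-\frac{(f_i(x)-f_i(y))^2}{4}\right].
$$
Each family $f_i(x)\pm f_i(y)$ has complexity at most $2\widehat{\mathcal R}_{n-1}(\mathcal F)$. Its values lie in $[-2\kappa,2\kappa]$, where $t^2/4$ is $\kappa$-Lipschitz. Contraction and the sum rule give $R_{n-1}(s)\le\rho$.

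By contraction, $e^s$ has complexity at most $e^b\rho$, and hence so do its averages $K(x,\cdot)$ and $Z$. By (1) and contraction, $\varphi(x,Z_f(x))$ has complexity at most $M\rho$. Subtracting $s$ and averaging over augmentations gives the bound for $\ell$. ∎

### C.1 Proof of Theorem 1

For $G:\mathcal F\to\mathbb R$, write $\operatorname{osc}G=\sup G-\inf G$. This quantity is subadditive and at most $2\sup|G|$. The first assertion says that $\Phi=\operatorname{osc}(\mathcal L-\widehat{\mathcal L})$ is at most $\varepsilon$ with probability at least $1-\delta$.

**Expectation** Add and subtract $\frac1n\sum_j\ell_f(\bar x_j)$, which is $\widehat{\mathcal L}(f)$ with $Z_f$ in place of each $\widehat Z_{f,j}$. By (1),
$$
\Phi\le\operatorname{osc}D_\ell+\frac{2Me^{-b}}n\sum_{j=1}^n\mathbb E_{x\sim\mathcal A_j}\sup_f\big|Z_f(x)-\widehat Z_{f,j}(x)\big|. \tag{3}
$$
Symmetrization for $\ell$ and $-\ell$, together with Lemma 2, gives $\mathbb E\operatorname{osc}D_\ell\le4(1+M)\rho$.

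In the $j$-th summand of (3), condition on $\bar x_j$ and $x$. The other $n-1$ points remain i.i.d. from $\mathcal P$. Thus $D(f)=Z_f(x)-\widehat Z_{f,j}(x)$ is the deviation of an ordinary sample mean of $K_f(x,\cdot)$.

Fix any $f_0\in\mathcal F$. Since $K_{f_0}$ takes values in $[0,e^b]$, the centered variable $D(f_0)$ has variance at most $e^{2b}/(4(n-1))$. Symmetrization and Lemma 2 therefore give
$$
\mathbb E\sup_f|D(f)|\le\mathbb E\operatorname{osc}D+\mathbb E|D(f_0)|\le4e^b\rho+\frac{e^b}{2\sqrt{n-1}}.
$$
Substituting into (3) and using $n-1\ge n/2$,
$$
\mathbb E\Phi\le4(1+3M)\rho+M\sqrt{2/n}.
$$

**Concentration** Replace one point $\bar x_l$. By (1), the $l$-th summand of $\widehat{\mathcal L}(f)$ changes by at most $2b+M$. For $j\ne l$, the score $\widehat Z_{f,j}$ changes by at most $e^b/(n-1)$, so the $j$-th summand changes by at most $M/(n-1)$.

Hence $\widehat{\mathcal L}$ changes uniformly by at most $2(b+M)/n$, and $\Phi$ changes by at most $4(b+M)/n$. Put $t=\log(1/\delta)$. By bounded differences, with probability at least $1-\delta$,
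$$
\Phi\le4(1+3M)\rho+(b+M)\frac{\sqrt2+\sqrt{8t}}{\sqrt n}\le\varepsilon .
$$
The last step uses $(\sqrt2+\sqrt{8t})^2\le4+16t\le16\log(2/\delta)$.

**Constants** Take $f=\hat f$ and $g=f^*$, so that $\widehat{\mathcal L}(f)\le\widehat{\mathcal L}(g)$. If $M\le e^{2/\beta}$, then
$$
\frac{16(1+3M)k\kappa}\beta\le32k\kappa\cdot\frac2\beta\,e^{2/\beta}\le c_1,\qquad 4(b+M)\le c_2 .
$$
Monotonicity gives $\widehat{\mathcal R}_{n-1}(\mathcal F)\le\widehat{\mathcal R}_{\lfloor n/2\rfloor}(\mathcal F)$, and (2) follows. ∎

## D Additional Details on the Auxiliary Variables

The following remarks clarify the scope of the theorem. Neither is needed for its proof.

**Weights Computed from the Data** Expectation maximization takes its weights from a current iterate $g\in\mathcal F$, which depends on the sample. The resulting decomposable objective is
$$
\widehat Q_g(f)=\frac1n\sum_{j=1}^n\mathbb E_{x,x^+\sim\mathcal A_j}\left[\frac{\widehat Z_{f,j}(x)}{\widehat Z_{g,j}(x)}-s_f(x,x^+)\right].
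$$
Take $\varphi=\log$. The inequality $\log r\le r-1$ gives the usual EM comparison [11],
$$
\widehat{\mathcal L}(f)-\widehat{\mathcal L}(g)\le\widehat Q_g(f)-\widehat Q_g(g).
$$
Theorem 1 is uniform in $f$ and $g$. On its event, every minimizer $f$ of $\widehat Q_g$ therefore satisfies $\mathcal L(f)\le\mathcal L(g)+\varepsilon$, however $g$ was chosen.

**Matching the Two Losses** Theorem 1 uses the same $\varphi$ in both losses. Bound (2) would be false if one minimized the empirical loss (i) and measured the population loss (iii).

To see this, take $k=\kappa=\beta=1$ and let $\mathcal P$ be uniform on $\{\pm1\}$. Let augmentation flip the sign with probability $1/10$, and let $\mathcal F$ consist of $f\equiv1$ and $g(x)=x$.

For every sample, the empirical losses (i) of $f$ and $g$ are $0$ and $0.36$, so $f$ is selected. Their population losses (iii) are $0$ and $\log\cosh1-0.64<-0.2$. The excess risk thus always exceeds $0.2$. However, $\widehat{\mathcal R}_m(\mathcal F)\le m^{-1/2}$, so for $\delta=1/n$ the error terms in (2) tend to zero, even with $c_2\delta/4$ added.

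## References

[1] C. Chen, J. Zhang, Y. Xu, L. Chen, J. Duan, Y. Chen, S. D. Tran, B. Zeng and T. Chilimbi. Why do we need large batchsizes in contrastive learning? A gradient-bias perspective. *NeurIPS*, 2022, with supplementary material.

[2] N. Saunshi, O. Plevrakis, S. Arora, M. Khodak and H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

[3] Y. Lei, T. Yang, Y. Ying and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.

[4] J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021. arXiv:2106.04156.

[5] Y. Hu, X. Chen and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020. arXiv:1905.11957.

[6] Y. Li, X. Wei, T. Yang and Y. Ying. Statistical consistency and generalization of contrastive representation learning. *ICML*, 2026. arXiv:2605.02116.

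[7] B. Wang, Y. Lei, Y. Ying and T. Yang. On discriminative probabilistic modeling for self-supervised representation learning. *ICLR*, 2025. arXiv:2410.09156.

[8] A. van Elst and D. Ghoshdastidar. Tight PAC-Bayesian risk certificates for contrastive learning. arXiv:2412.03486, 2024.

[9] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 1977.
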